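\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Asymptotically Time-optimal Schedules without Global Rounds for
  Broadcast, Irregular Allgather and Allreduce in the Linear-Cost Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine the time needed to broadcast $m$ units of arbitrarily
  divisible, uncoded data among $p$ fully connected processors, when a
  message of $s$ units takes $\alpha+\beta s$ time and every processor
  has one send port and one independent receive port. For $p\geq 3$
  and $\beta m\geq\alpha$, the optimum is
  \[
  \alpha\ceiling{\log_2 p}+\beta m+
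  \Theta\bigl(\sqrt{\alpha\beta m}+\alpha\log\log p\bigr).
  \]
  Round-optimal $n$-block schedules have a term of order
  $\sqrt{\alpha\beta m\log p}$ instead, and are slower by a factor
  that can approach two. We show that every algorithm that works in
  global rounds loses a factor of $5/3-o(1)$ for some $m$. The upper
  bound extends to irregular allgather with total size $m$, for every
  distribution of the data. For allreduce with a commutative operator,
  we show that the optimal communication time is
  $(1+o(1))\max\{2\beta m,\beta m+\alpha\log_2 p\}$ as $p\to\infty$,
  uniformly in $m$. The schedules are explicit, but the constants in
  the lower-order terms are large.
\end{abstract}

\section{Introduction}

Consider $p$ fully connected processors, of which one, the
\emph{root}, holds $m$ units of data that all the others need. Each
processor has one send port and one receive port. A message of $s$
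units keeps a port at either end busy for $\alpha+\beta s$ time. How
long must the broadcast take? With $q=\ceiling{\log_2 p}$, about
$\alpha q$ time passes before the last processor hears anything, and
this processor then needs $\beta m$ time to take in the data. The
question is how close to $\alpha q+\beta m$ an algorithm can get.

The established method cuts the data into $n$ equal blocks and
broadcasts them in the least possible number of rounds, $n-1+q$. Such
schedules were found for powers of two in~\cite{JohnssonHo89} and for
all $p$ in~\cite{KwonChwa95,BKS00,TraffRipke08,Jia09}.
Tr\"aff~\cite{Traff22} showed how to compute them on a circulant graph
in $O(\log^3 p)$ steps per processor. He also carried them over to the
\emph{irregular allgather} problem, where each processor $r$
broadcasts $m_r$ units and $m=\sum_r m_r$. The computation was later
brought down to $O(\log p)$ steps~\cite{Traff24}. Up to the rounding
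of $n$, the best number of blocks gives the time
\begin{equation}
  \label{eq:classical}
  \alpha(q-1)+2\sqrt{(q-1)\alpha\beta m}+\beta m .
\end{equation}
This is optimal when every message is one of $n$ equal blocks. For
$\beta m=\alpha q$, however, it is asymptotically twice
$\alpha q+\beta m$. In that range it is better to scatter, broadcast
and allgather~\cite{Chan07}, which has leading terms
$\alpha q+2\beta m$. Beauquier, Delmas and P\'erennes~\cite{BDP01}
studied the trade-off between the number of rounds and the
transmission cost for round-based broadcast with arbitrary message
sizes. The difference between round-based and asynchronous protocols
under linear costs has been studied for gossiping~\cite{FPRX17}, and
optimal schedules for $\alpha=0$ are known for very general
networks~\cite{Yang26}. We know of no earlier broadcast algorithm that
is within a factor $1+o(1)$ of $\alpha q+\beta m$ for all $m$.

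This paper shows that the factor $\sqrt{q-1}$
in~\eqref{eq:classical} comes from the use of global rounds. We assume
that the two ports of a processor work independently, and that data
can be divided arbitrarily but are not coded. For all $p\geq 3$,
broadcast and irregular allgather can then be done in time
\[
\alpha q+\beta m+O\bigl(\sqrt{\alpha\beta m}+\alpha\log q\bigr)
\]
(Theorems~\ref{thm:bcast} and~\ref{thm:allgather}). For broadcast with
$\beta m\geq\alpha$, both lower-order terms are necessary
(Theorem~\ref{thm:lower}). For $p\geq 5$, round-based broadcast
exceeds $\alpha q+\beta m$ by
$\Omega(\min\{\beta m,\sqrt{\alpha\beta mq}\})$, whatever its message
sizes (Theorem~\ref{thm:rounds}). Our construction also solves
allreduce with a commutative operator in communication time
\[
\max\{2\beta m,\beta m+\alpha q\}
+O\bigl(\sqrt{\alpha\beta m}+\alpha\sqrt q\bigr)
\]
(Theorem~\ref{thm:allreduce}). The best earlier bounds that we know
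have leading terms at least
$2\beta m+\alpha q$~\cite{Chan07,SST09,Traff24b}. Our allgather and
allreduce times are within a factor $1+O(1/\sqrt q)$ of the optimum on
every instance (Theorem~\ref{thm:instance}).

The delay of a pipeline stage is proportional to its message size. We
let the message sizes shrink geometrically towards the center of a
tree, so that the delays along a path sum to a constant number of
block times. Small messages cost many start-ups, but only few
positions in the tree use them, and the processors take turns in these
positions. Some ingredients are borrowed. Several trees are used to
fill all ports in~\cite{SST09}, and a tree node that serves its three
edges in turn, in both directions, appears in~\cite{Traff21}. The
graded message sizes and the rotation of the processors are, to our
knowledge, new.

\section{The Schedule Construction}

We first fix the \emph{asynchronous linear-cost model}, with
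$\alpha,\beta>0$. The data form an interval of length $m>0$. A message
is a finite union of subintervals, and its size $s$ is their total
length. A message that starts at time $t$ occupies the send port of
its sender and the receive port of its receiver during
$[t,t+\alpha+\beta s)$. The sender must hold the contents at the start
of this interval, and the receiver holds them from its end. A
\emph{schedule} is a finite set of messages in which no port is used
by two messages at once. All sizes are known in advance. Local work,
including packing and computing the schedule, is not charged.

In all proofs we choose units such that $\alpha=\beta=1$, so that $m$
stands for $\beta m/\alpha$. Logarithms are binary, and $p\geq 3$. The
construction has an integer parameter $b\geq b_0$, where $b_0$ is a
sufficiently large absolute constant. We put
\[
B=3b,\qquad L=b+3,\qquad P=3L=B+9 .
\]
The data are cut into $n\leq b$ \emph{segments} of size $B$, numbered
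from $0$, and one segment is started every $P$ time units. Each
segment has three parts of size $b$, with \emph{colors} $0,1,2$ (taken
modulo $3$). The data of one color are identified with $[0,nb)$, where
$[sb,(s+1)b)$ belongs to segment $s$.

We begin with groups of at most $b^4$ processors. They communicate
along the following tree.

\begin{lemma}
  \label{lem:tree}
  For $4\leq\ell\leq b^4$ there is a tree with $\ell$ leaves and
  $\ell-2$ inner vertices of degree three, with an integer
  \emph{level} $j(e)\geq 0$ for every edge $e$, such that the
  following hold.
  \begin{enumerate}
  \item[(a)] Edges at leaves have level $0$. The levels at an inner
    vertex are $j,j,j$ or $j,j,j+1$ for some $j$.
  \item[(b)] Along every path, $\sum_e 2^{-j(e)}\leq 22$.
  \item[(c)] $\sum_v(2^{j(v)}-1)\leq\ell/15$, where the level $j(v)$
    of a vertex is the largest level of its edges.
  \item[(d)] $2^{j(e)}\leq b/4$ for every edge $e$.
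  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $h=\floor{\log\ell}$. Take a binary tree with $\ell$ leaves, all
  at depth $h$ or $h+1$, whose other vertices have two children. Give
  the edges between depths $d-1$ and $d$ the level
  $\max\{0,\floor{(h-d)/5}\}$. Then remove the top vertex and fuse its
  two edges into one edge of the same level. This gives~(a).

  A path has at most two monotone parts. Each has at most six edges of
  level $0$ and five of any other level, which gives~(b). For
  $j\geq 1$, at most $2\ell\,2^{-5j}$ vertices have level $j$ or
  more. The sum in~(c) is thus at most
  $\sum_{j\geq 1}2^{j-1}\cdot 2\ell\,2^{-5j}=\ell/15$. Finally,
  $2^{j(e)}\leq\ell^{1/5}\leq b^{4/5}\leq b/4$.
\end{proof}

\paragraph{Roles and colors.}
Take three copies $c=0,1,2$ of the tree and identify corresponding
leaves. We call the $4\ell-6$ vertices of the resulting graph
\emph{roles}. One leaf is the \emph{root role}. From now on, parents
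and children in each copy refer to this root, and \emph{leaf} means
one of the other $\ell-1$ leaves. Every edge gives a \emph{down arc}
from parent to child and an \emph{up arc} from child to parent.

The down arcs of copy $c$ carry color $c$. The up arcs of copy $c$ are
colored starting from the root, whose incoming arc gets color $c+1$.
Suppose that the up arc leaving an inner role has color $c'\neq c$. By
Lemma~\ref{lem:tree}(a), one of the two child edges has a level no
larger than that of the parent edge. Its up arc gets color $c'$. The
up arc from the other child gets the color different from $c$ and
$c'$.

Every role now has exactly one incoming arc of each color. For an arc
that does not leave the root, its \emph{predecessor} is the arc of the
same color that enters its tail. The predecessors of a down arc are
down arcs and lead back to the root. The predecessors of an up arc
first lead over up arcs of non-increasing level to a leaf, which we
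call the \emph{supplier} of the arc. From there they lead back over
down arcs to the root.

There are also between one and four \emph{listener} roles, arranged in
a path. The three up arcs that would enter the root go to the first
listener instead. Each listener but the last repeats every incoming
message to the next listener, shifted in time by $L$.

\paragraph{Slots and messages.}
An edge of level $j$ has a doubly infinite sequence of time
\emph{slots} of length $L/2^j$, one every $P/2^j$ time units. At each
inner role, the slots of the three edges are to tile the time axis.
For edges $e,e',e''$ of equal level we use the repeating order
$e,e',e''$. If $e,e'$ have level $j$ and $f$ has level $j+1$, we use
the repeating order $e,f,e',f$. In both cases every edge gets the
right period. We fix the slots of copy $0$ from the root downwards,
each time translating the pattern to match the parent edge. Copy $c$
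has the same slots shifted by $cL$. The slots then also tile the time
axis at the root and at every leaf.

An arc $a$ of level $j$ cuts its color into the \emph{chunks}
$[ib/2^j,(i+1)b/2^j)$, $0\leq i<n2^j$. Chunk $i$ is assigned to the
slot that begins at $d_a+iP/2^j$, with an offset $d_a$ chosen below.
\begin{itemize}
\item A message on a down arc contains the whole chunk. It starts
  $\delta$ time units after the beginning of its slot. Here
  $\delta\in\{0,1,2\}$ is the number of slots at the sender that lie
  between the latest slot of its parent edge and the present slot. At
  the root, $\delta=0$.
\item A message on an up arc omits the first $4$ units of the
  chunk. It starts $3$ time units after the beginning of its slot.
\end{itemize}
By Lemma~\ref{lem:tree}(d), all chunks and slots have length at least
$4$. The omitted units make room for the start-ups in both
directions. They will be delivered at the very end.

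\begin{lemma}
  \label{lem:roles}
  Let every role be played by a processor of its own, and let the root
  hold segment $s$ from time $sP$. Put $\Lambda=134$. For suitable
  offsets the messages form a schedule, and those of segment $s$ lie
  within the time interval $I_s=[sP,(s+\Lambda)P]$. The leaves receive
  all data. Of each segment, an inner role of level $j$ misses at most
  $8\cdot 2^j$ units, and a listener misses $12$ units.
\end{lemma}
\begin{proof}
  We check the ports first. An up message ends $3+1+(b/2^j-4)=b/2^j$
  after the beginning of its slot, and so stays inside the slot. A
  down message of level $0$ also stays inside its slot, since
  $\delta+1+b\leq L$. This settles the root, the leaves and the
  listeners. Any down message ends at most $\delta+1\leq 3$ after the
  end of its slot. At the send port of an inner role, the next slot
  has either a down message, delayed by $\delta+1$, or an up message,
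  delayed by $3$. At the receive port, a slot for a down message is
  always followed by a slot for an up message. Thus no two messages
  overlap at a port.

  Next we choose the offsets. Write $P_a=P/2^j$ for an arc $a$ of
  level $j$. The message on $a$ for the chunk containing position $x$
  lies within
  \[
  [\,d_a+xP/b-P_a,\ d_a+xP/b+P_a\,].
  \]
  For the arcs leaving the root, take $d_a\in[0,P)$. If $a$ has
  predecessor $a'$, let $d_a$ be the first beginning of a slot of $a$
  at or after $d_{a'}+P_{a'}+P_a$. The message for $x$ on $a'$ then
  ends before the message for $x$ on $a$ starts. It remains to see
  that $a'$ omits nothing that $a$ sends. Down arcs omit nothing. An
  up arc of level $j$ omits the positions in
  $[0,4)+(b/2^j)\mathbb{Z}$, and this set grows with $j$. If $a'$ is
  an up arc, then $a$ is an up arc of at least the same level, as
  required.

  By construction, $d_a+P_a\leq d_{a'}+P_{a'}+3P_a$. An arc and its
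  iterated predecessors form at most two paths of the tree, so
  Lemma~\ref{lem:tree}(b) gives $d_a+P_a\leq 3\cdot 44P=132P$. The
  messages of segment $s$ on the arcs therefore lie in
  $[sP,(s+133)P]$, and the listeners add at most $3L=P$.

  An up arc of level $j$ omits $4\cdot 2^j$ units per segment. An
  inner role has two incoming up arcs, and the listeners are fed by
  three up arcs of level $0$.
\end{proof}

A processor that stayed in a role of high level would miss too much
data. We therefore hand these roles on. The same device allows the
root role to change hands.

\begin{lemma}
  \label{lem:group}
  Consider $g$ processors, $20\leq g\leq b^4$, and $n\leq b$
  segments. Assume the following.
  \begin{enumerate}
  \item[(i)] Segment $s$ has an \emph{owner}, which holds it from time
    $sP$. The segments of an owner are consecutive, and there are at
    most $g/20$ owners.
  \item[(ii)] An owner whose first segment is $s$ may be unavailable
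    during $O(1)$ given time intervals of length $O(b)$, all ending by
    time $sP$.
  \item[(iii)] One given processor, which is not an owner, is
    \emph{silent}: its send port may not be used.
  \end{enumerate}
  Then there is a schedule within $[0,nP+O(b)]$ that delivers all
  segments to all $g$ processors and sends no data of segment $s$
  before time $sP$.
\end{lemma}
\begin{proof}
  Choose $\ell$ such that $4\ell-5\leq g\leq 4\ell-2$, and use the
  roles above with $g-(4\ell-6)$ listeners. For every inner role of
  level $j$, divide the segments into at most $2^j$ \emph{tours} of at
  most $\ceiling{n/2^j}$ consecutive segments. For the root role, the
  tours are the segment ranges of the owners. A boundary between two
  tours of a role is a \emph{handover}. By Lemma~\ref{lem:tree}(c)
  and~(i), there are at most $3\ell/15+\ell/5-1$ handovers. Reserve a
  different leaf for each of them. At least $3\ell/5$ leaves remain
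  unreserved.

  Consider a role with $\tau$ tours and reserved leaves
  $y_1,\ldots,y_{\tau-1}$. These $\tau$ roles are shared by $\tau$
  processors $u_1,\ldots,u_\tau$. Processor $u_i$ plays the role
  itself for the segments of tour $i$. It plays $y_{i-1}$ for all
  earlier segments and $y_i$ for all later segments. For the root
  role, the $u_i$ are the owners. Unreserved leaves and listeners get
  one fixed processor each, and the silent processor is the last
  listener. For each segment this is a bijection between roles and
  processors. Every message of Lemma~\ref{lem:roles} belongs to a
  single segment, and we send it between the processors that play its
  two roles for that segment. Hence all senders still hold the data
  they send.

  To remove port conflicts, we \emph{switch off} some leaves for some
  segments. Switching off $y$ for segment $s$ deletes the messages of
  segment $s$ on the arcs into $y$ and on all up arcs with supplier
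  $y$, as well as their repetitions by listeners. No remaining message
  depends on a deleted one.

  If tour $i+1$ begins with segment $\sigma$, switch off $y_i$ for all
  $s$ with $|s-\sigma|\leq\Lambda$. Two messages that a processor
  handles in different roles now belong to segments more than
  $\Lambda$ apart, and their intervals $I_s$ are disjoint. By~(ii), an
  owner $u_i$ can be unavailable only for messages of its role
  $y_{i-1}$. We switch off this leaf also for the $O(1)$ segments $s$
  for which $I_s$ meets an interval in which $u_i$ is unavailable. The
  remaining messages form a schedule that respects (ii) and~(iii).

  At time $(n+\Lambda)P$, every processor lacks only $O(b)$ units.
  Indeed, a tour in an inner role of level $j$ loses at most
  $8\cdot 2^j\ceiling{n/2^j}\leq 10b$ omitted units, and a listener
  loses at most $12b$. An owner holds the segments for which it plays
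  the root. Moreover, a processor plays at most three roles, the
  incoming messages of a role depend on at most three leaves, and each
  leaf is switched off for $O(1)$ segments.

  The processors at the unreserved leaves hold all data. In seven
  final steps of length $O(b)$, each of them sends one other processor
  everything it lacks. Since $7\cdot 3\ell/5>g$, this reaches all
  processors.
\end{proof}

\subsection{An example}

Table~\ref{tab:example} shows one period at an inner role, for a small
illustrative value of $b$. The last down message overruns its slot,
but ends before the next up message starts at time $99$. The two ports
are not aligned with each other, which is why the schedule needs them
to be independent.

\begin{table}[ht]
  \centering
  \caption{An inner role for $b=29$, $L=32$, $P=96$. The parent edge
    $e$ and the child edge $e'$ have level $0$, and the child edge $f$
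    has level $1$. The parent sends with $\delta=0$.}
  \label{tab:example}
  \begin{tabular}{lcccc}
    \toprule
    Edge & $e$ & $f$ & $e'$ & $f$ \\
    Slot & $[0,32)$ & $[32,48)$ & $[48,80)$ & $[80,96)$ \\
    \midrule
    Send & up $[3,29)$ & down $[32,47.5)$ & down $[49,79)$
      & down $[82,97.5)$ \\
    Receive & down $[0,30)$ & up $[35,46.5)$ & up $[51,77)$
      & up $[83,94.5)$ \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{The broadcast algorithm}
\label{sec:bcast}

Let $b=b_0+\ceiling{\sqrt m}+\ceiling{\log q}$ and $n=\ceiling{m/B}$.
Then $n\leq b$ and
\begin{equation}
  \label{eq:nP}
  nP\leq m+B+9n=m+O(b).
\end{equation}
With a view to allgather, we solve a slightly more general
problem. Each of the $n$ segments is initially held by some processor,
its \emph{source}, and has to reach all processors. Broadcast is the
case of a single source, with the last segment padded by dummy data.
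There are three ranges of $p$.

If $p<20$, the sources take turns. A source with $x\leq 3b^2$ units
pipelines them in $b$ equal blocks along a path through all
processors. This takes $(b+p-2)(1+x/b)=x+O(b)$ time, for a total of
$m+O(b)$.

If $20\leq p\leq b^4$, divide the sources into at most $40$ classes of
at most $\floor{p/20}$ processors. Apply Lemma~\ref{lem:group} with
$g=p$ once for each class, taking its sources as the owners and
numbering its segments source by source. By~\eqref{eq:nP}, the total
time is again $m+O(b)$.

Now let $p>b^4$. We run Lemma~\ref{lem:group} in many groups at once.
The segments must be brought to the owners without keeping any owner
busy for long. For this we use a broadcast tree of bounded degree, a
familiar device~\cite{LiestmanPeters88}.

\begin{lemma}
  \label{lem:short}
  One message can be broadcast among $M\leq 2^{q-2}$ processors in $q$
  rounds such that each processor sends only in the
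  $d=\ceiling{\log q}+1$ rounds after the round in which it was
  informed.
\end{lemma}
\begin{proof}
  Let the first processor be informed in round $0$, and let every
  informed processor inform a new one in each of the next $d$
  rounds. The processors informed in round $q$ correspond to the
  sequences $0=i_0<i_1<\cdots<i_k=q$ with all differences at most
  $d$. Without the condition on the differences there are $2^{q-1}$
  sequences. One that violates the condition avoids some $d$
  consecutive numbers in $\{1,\ldots,q-1\}$, and at most
  $q2^{q-1-d}\leq 2^{q-2}$ sequences do so. The tree thus has at least
  $2^{q-2}$ vertices, and we prune it to $M$ vertices.
\end{proof}

Let $N$ be the largest power of two with $N\leq p/(20b)$. Divide the
processors into $N$ groups of sizes between $20b$ and $40b$. Let $K$
be the smallest power of two with $K\geq Bq$, and put $M=N/K$. We have
$K<6bq$ and $\log K=O(b)$. Since $b^3<p^{3/4}$ and $p>b_0^4$ is large,
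$p\geq 480b^3q$, and therefore
\begin{equation}
  \label{eq:M}
  2b\leq M\leq 2^{q-2}.
\end{equation}
There are at most $n\leq N$ sources. We place them in different groups
and make them the silent processors there. In every group, we choose
$n$ distinct processors, none of them silent, as the owners of the
segments $0,\ldots,n-1$. Let $R_s$ be the set of the $N$ owners of
segment $s$. The sets $R_s$ are disjoint. We arrange each as an array
with $K$ rows and $M$ columns, and cut segment $s$ into $K$ equal
\emph{pieces}, one for each row. A piece has size at most $1/q$.
Algorithm~\ref{alg:feed} delivers the segment to $R_s$.

\begin{algorithm}[ht]
  \caption{Delivering segment $s$ from its source to the array $R_s$.}
  \label{alg:feed}
  \begin{algorithmic}[1]
    \State At time $sP$, the source sends the segment to a member of
    the first column.
    \State The first column scatters the pieces, one per row, by
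    recursive halving.
    \State Every row broadcasts its piece by Lemma~\ref{lem:short}.
    \State Every column allgathers the $K$ pieces by recursive
    doubling.
  \end{algorithmic}
\end{algorithm}

Step~1 takes $B+1\leq P$ time, so the messages of a source do not
overlap. Steps~2 and~4 take at most $\log K+B=O(b)$ each. Step~3 takes
at most $q(1+1/q)=q+1$. Hence there is a $t_1=q+O(b)$ such that, for
every $s$, all members of $R_s$ hold segment $s$ at time $t_1+sP$.
Each of them has been busy during at most three intervals of length
$O(b)$, all before that time. We can therefore start
Lemma~\ref{lem:group} at time $t_1$ in all groups. It leaves the send
ports of the sources free for Step~1, and ends by time
$t_1+nP+O(b)=q+m+O(b)$. In the original units, we have proved the
following.

\begin{theorem}
  \label{thm:bcast}
  In the asynchronous linear-cost model, $m$ units can be broadcast
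  among $p\geq 3$ processors in time
  $\alpha q+\beta m+O(\sqrt{\alpha\beta m}+\alpha\log q)$, where
  $q=\ceiling{\log_2 p}$ and the implied constant is absolute.
\end{theorem}

\subsection{The irregular allgather algorithm}

Now processor $r$ contributes $m_r\geq 0$ units, and $m=\sum_r m_r$.
We keep $b$ and $n$. Each processor cuts $\floor{m_r/B}$ \emph{pure}
segments from its data. The remainders are concatenated and cut into
\emph{mixed} segments. The last mixed segment is padded with dummy
data, which we assign to its last contributor. There are $n$ segments
in all, and each processor contributes one interval of length less
than $2B$ to the mixed segments. The gather step in the next lemma
follows an idea of~\cite{Traff17}.

\begin{lemma}
  \label{lem:collect}
  Let the concatenated remainders be cut into intervals, called
  \emph{bundles}, each of size at most $z$ and with at most $w$
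  contributors. In time $2(\ceiling{\log w}+z)$, every bundle can be
  collected at one of its contributors.
\end{lemma}
\begin{proof}
  A single bundle of size $z'$ can be collected in time
  $\ceiling{\log w}+z'$. To see this, split its contributors into two
  halves, holding $z_1\geq z_2$ units. By induction, both halves are
  collected by time $\ceiling{\log w}-1+z_1$. One message of size
  $z_2$ then joins them.

  Number the bundles with more than one contributor from left to
  right. A processor contributes to at most two of them, and these
  have consecutive numbers. Collect first all odd and then all even
  bundles.
\end{proof}

If $p\leq b^4$, we apply Lemma~\ref{lem:collect} with the mixed
segments as bundles. After $O(b)$ time every segment has a source, and
Section~\ref{sec:bcast} applies.

For $p>b^4$ this could cost an additional time of order $q$, so we
proceed differently. Form the groups and the arrays $R_s$ as before,
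with the sources of the pure segments silent. A preliminary phase
moves each piece of a mixed segment into its row, where it may be
spread over the members in any way.

A piece has at most $p$ contributors. Cut it, at boundaries between
contributors, into at most $M$ bundles with at most
$w=\ceiling{p/M}\leq 40bK$ contributors each. Give these bundles
distinct \emph{targets} in the row of the piece. No processor is the
target of two bundles. Collect all bundles by Lemma~\ref{lem:collect},
in time $O(b)$. The interval of a processor meets at most $2K+1$
pieces, and one bundle in each. So a processor has collected at most
$2K+1$ bundles, each of size at most $B/K$. It sends all of them in
one message to one of their targets, which scatters them among their
targets by recursive halving. Different processors have disjoint sets
of targets. All this can thus be done in parallel, in time
$O(\log K+B)=O(b)$.

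After the preliminary phase we reset the clock. Pure segments are
delivered by Algorithm~\ref{alg:feed}. For a mixed segment, each row
performs the $\log M$ exchange rounds of a butterfly, in which every
member passes on all it has of the piece. This takes at most $q+1$
time. The columns then perform Step~4. The owners of mixed segments
have thus finished by a time $t_1=q+O(b)$, at which we start
Lemma~\ref{lem:group} as before.

The schedule can also be run backwards, as in~\cite{Traff24}. In a
\emph{reduction} problem, every processor has a vector of size $m$,
and the vectors are combined position by position with an associative
and commutative operator. Messages consist of partial results for
individual positions, and a partial result is as large as an input
element. Delete from an allgather schedule all deliveries of data that
the receiver already holds. Each position then travels along a
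spanning tree. Reversing time and all messages gives a schedule that
reduces each position to the processor at which it started.

\begin{theorem}
  \label{thm:allgather}
  In the asynchronous linear-cost model with $p\geq 3$, irregular
  allgather with any sizes $m_r\geq 0$ of sum $m$ can be done in time
  $\alpha q+\beta m+O(\sqrt{\alpha\beta m}+\alpha\log q)$. For an
  associative and commutative operator, the same communication time
  suffices for reduction to a root and for irregular reduce-scatter on
  vectors of size $m$.
\end{theorem}

\subsection{An allreduce algorithm}

In allreduce, every processor needs the whole reduced vector. We now
take $b=b_0+\ceiling{\sqrt m}+\ceiling{\sqrt q}$, which is still at
least $\log q$, and pad the vectors to $n=\ceiling{m/B}$ segments. If
$p\leq b^4$, then $q=O(b)$, and a reduction followed by a broadcast
takes $2m+O(b)$ time. Otherwise we form the groups and arrays of
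Section~\ref{sec:bcast}.

We first show that $R_s$ can allreduce one segment in time
$\Delta=q+O(b)$, with every member busy during at most three intervals
of length $O(b)$. The columns begin with a reduce-scatter by recursive
halving. This leaves each row with an allreduce problem of size at
most $1/q$. Let $C$ be the power of two with $b\leq C<2b$.
By~\eqref{eq:M}, a row can be divided into $M/C$ cells of $C$
members. Each cell reduces along a binomial tree to its first member.
The cells then perform the $\log(M/C)\leq q$ rounds of a butterfly
allreduce, each cell being represented by one member at a time. After
every $b$ butterfly rounds, if more remain, one extra round passes the
partial result to the next member of the cell. This needs at most
$\ceiling{q/b}\leq b$ representatives. Finally, each cell broadcasts
its result, and the columns allgather. The rows use $q+O(b)$ rounds of
length at most $1+1/q$. A member is busy only at the beginning, during
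its turn as representative, and at the end.

Let $F=nP+O(b)$ be the time bound of Lemma~\ref{lem:group} for owners
with three such intervals. During $[0,F]$, each group runs the
reversal of that lemma, with the segments numbered in opposite
order. The owner of segment $s$ has the result of its group by time
$a_s=F-(n-1-s)P$, and it may be unavailable in three intervals after
that time. So $R_s$ can perform its allreduce during
$[a_s,a_s+\Delta]$. At time $t_2=\max\{F,a_0+\Delta\}$, each group
starts Lemma~\ref{lem:group} in the forward direction. Its assumptions
hold because $a_s+\Delta\leq t_2+sP$. Since $a_0=O(b)$, the algorithm
ends by time $t_2+F=\max\{2m,m+q\}+O(b)$.

\begin{theorem}
  \label{thm:allreduce}
  In the asynchronous linear-cost model with $p\geq 3$, allreduce on
  vectors of size $m$ with an associative and commutative operator can
  be done in communication time
  $\max\{2\beta m,\beta m+\alpha q\}
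  +O(\sqrt{\alpha\beta m}+\alpha\sqrt q)$.
\end{theorem}

\section{Lower Bounds}

We use the standard doubling argument, in a form that counts paths. A
\emph{chain} from $(r,t)$ is a possibly empty sequence of
messages. The first is sent by processor $r$ at time $t$ or later.
Each further message is sent by the receiver of the previous one,
after that message has ended. A chain ends at its last receiver, or at
$r$ if it is empty.

\begin{lemma}
  \label{lem:chains}
  Let $\lambda>0$ and let $u\geq 0$ be an integer. At most $2^u$
  chains from $(r,t)$ consist only of messages that last at least
  $\lambda$ and start before $t+u\lambda$.
\end{lemma}
\begin{proof}
  Ignore all shorter messages. If $u=0$, or if $r$ sends nothing from
  time $t$ on, only the empty chain qualifies. Otherwise, let the
  first such message of $r$ go to $r'$. A chain either begins with
  this message and continues as a chain from $(r',t+\lambda)$, or it
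  is a chain from $(r,t+\lambda)$. The claim follows by induction.
\end{proof}

\subsection{Broadcast}

Consider a broadcast schedule with root $0$ that takes time
$T=q+m+D$. Number the messages of the root $1,2,\ldots$ in order of
time. Let message $i$ go to processor $r_i$, end at time $t_i$, and
contain $f_i$ units that the root has not sent before. Let $X_i$ be
the data not contained in the messages $1,\ldots,i-1$. Then
\[
t_i\geq i+f_1+\cdots+f_i,\qquad |X_i|=m-(f_1+\cdots+f_{i-1}).
\]
A position in $X_i$ first reaches any processor other than $0$ and
$r_i$ along a chain from $(0,t_i)$ or from $(r_i,t_i)$.

Suppose that $f_i>0$, and apply Lemma~\ref{lem:chains} with
$\lambda=1$ and $u=q-2$ to both origins. Since $2^{q-1}<p$, some
processor is the end of none of the chains counted. It receives all of
$X_i$ in messages that start at time $t_i+q-2$ or later. Hence
\[
T\geq t_i+q-1+|X_i|\geq q+m+(i-1)+f_i ,
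\]
that is, $f_i\leq D-(i-1)$. In particular $D>0$. Summing over $i$
gives $m\leq\sum_{k\geq 0}\max\{0,D-k\}\leq(D+1/2)^2/2$, and so
\begin{equation}
  \label{eq:sqrt}
  D\geq\sqrt{2m}-1/2 .
\end{equation}

For the second term, let $m\geq 1$ and let $i$ be the first index with
$f_1+\cdots+f_i\geq m-1$. Then $t_i\geq m$, and there is a set
$X\subseteq X_i$ of size $1$. Put $E=\ceiling{D}$. All messages start
before $t_i+q+E$, so there are at most $2^{q+E+1}$ chains from the two
origins. Consider those that end at one of the other $p-2$
processors. Let the \emph{weight} of such a chain be the amount of $X$
whose first copy reaches the end of the chain along it. Each weight is
at most $1$, and the weights sum to $p-2\geq 2^{q-2}$.

Let $\varepsilon=2^{-E-4}$. The chains of weight below $\varepsilon$
have total weight at most $2^{q-3}$. So at least $2^{q-3}$ chains have
weight $\varepsilon$ or more, and all their messages last at least
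$1+\varepsilon$. Lemma~\ref{lem:chains} with $\lambda=1+\varepsilon$
gives
\[
2^{q-3}\leq 2\cdot 2^{\ceiling{(q+E)/(1+\varepsilon)}} .
\]
Thus $(1+\varepsilon)(q-5)\leq q+E$, which means
$q\leq 5+(E+5)2^{E+4}$. By~\eqref{eq:sqrt} we have $D>1/2$, so
$D\geq E/2=\Omega(\log q)$. Together with~\eqref{eq:sqrt} and
Theorem~\ref{thm:bcast}, this determines the broadcast time.

\begin{theorem}
  \label{thm:lower}
  In the asynchronous linear-cost model with $p\geq 3$ and
  $\beta m\geq\alpha$, the optimal broadcast time is
  $\alpha q+\beta m+\Theta(\sqrt{\alpha\beta m}+\alpha\log q)$, with
  absolute implied constants.
\end{theorem}

\subsection{Round-based broadcast}

A schedule is \emph{round-based} if time is divided into consecutive
rounds, every message lies within one round, every port handles at
most one message per round, and data are forwarded only in rounds
after their arrival. The message sizes are arbitrary. This is the
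setting of~\cite{BDP01}, where bounds of the following kind are
studied. We give a short argument in order to make the comparison with
Theorem~\ref{thm:bcast} self-contained.

Let there be $\rho\geq q$ nonempty rounds. Call the size of the
largest message in a round its \emph{cost}, and let $Z$ be the total
cost. Then $T\geq\rho+Z$. Fix $k$ with $1\leq k<q$, and put
$\eta=2^k/p$. Cut the rounds into $\nu=\ceiling{\rho/k}$ windows of at
most $k$ consecutive rounds. Some window has cost $W\geq Z/\nu$. Let
$Z'$ and $Z''$ be the costs before and after it.

At most $Z'$ units leave the root before the window, and at most $W$
further units leave it during the window. At the end of the window,
each of the latter is held by at most $2^k-1\leq\eta(p-1)$ non-root
processors. Some non-root processor therefore holds at most
$Z'+\eta W$ units, and it receives at most $Z''$ more. This gives
\begin{equation}
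  \label{eq:window}
  m\leq Z-(1-\eta)W\leq Z\bigl(1-(1-\eta)/\nu\bigr).
\end{equation}

For $q\geq 3$, take $k=q-2\geq q/3$. Then $\eta\leq 1/2$ and
$\nu\leq 2\rho/k$, so $T\geq m+\rho+mq/(12\rho)$. If $\rho\leq 2q$, we
get $T-q-m\geq m/24$. Otherwise,
$T-q-m\geq\rho/2+mq/(12\rho)\geq\sqrt{mq/6}$.

For $m=2q$ and large $q$, take instead $k=q-1-\ceiling{\log q}$. Then
$\eta\leq 1/q$, $\nu\geq 2$ and $\rho>(\nu-1)k$.
By~\eqref{eq:window},
\[
T\geq(1-o(1))\,q\Bigl(\nu-1+\frac{2\nu}{\nu-1}\Bigr)\geq(5-o(1))\,q ,
\]
because $\nu$ is an integer.

\begin{theorem}
  \label{thm:rounds}
  For $p\geq 5$, every round-based broadcast takes time
  $\alpha q+\beta m+\Omega(\min\{\beta m,\sqrt{\alpha\beta mq}\})$.
  For $\beta m=2\alpha q$ and $p\to\infty$, it takes at least
  $(5-o(1))\alpha q$, whereas the optimum in the asynchronous model is
  $(3+o(1))\alpha q$.
\end{theorem}

\subsection{Irregular allgather and allreduce}

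Consider any instance of irregular allgather, and let
$u=\max\{0,q-1-\ceiling{\log q}\}$, so that $2^u\leq p/q$. By
Lemma~\ref{lem:chains}, the messages that start before time $u$ bring
each position to at most $2^u$ processors, including its original
holder. By averaging, some processor must receive at least $m(1-1/q)$
units in later messages. The time is thus at least
$q-\log q-2+m(1-1/q)$.

Consider next an allreduce schedule. The partial results that involve
the input of processor $0$ trace out a broadcast of all $m$
positions. The inequality $D>0$ above shows that the time exceeds
$q+m$. Moreover, for each position, every processor has to hear from
every other. By a theorem of Harary and
Schwenk~\cite{HararySchwenk74}, this requires at least $2p-2$ one-way
transmissions. Some port therefore receives at least $2m(1-1/p)$
units.

Since $\sqrt m+\sqrt q=O((m+q)/\sqrt q)$, these bounds match
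Theorems~\ref{thm:allgather} and~\ref{thm:allreduce} in the leading
terms.

\begin{theorem}
  \label{thm:instance}
  In the asynchronous linear-cost model with $p\geq 3$ and $m>0$, the
  optimal time for every instance of irregular allgather is
  $(1\pm O(1/\sqrt q))(\alpha q+\beta m)$. The optimal communication
  time for commutative allreduce, among schedules that transmit
  position-wise partial results, is
  $(1\pm O(1/\sqrt q))\max\{2\beta m,\beta m+\alpha q\}$.
\end{theorem}

\section{Open Problems}

The constant in front of $\sqrt{\alpha\beta m}$ remains open. It is at
least $\sqrt2$ by~\eqref{eq:sqrt}. Our constant is far larger, and the
bound proved here does not improve on~\eqref{eq:classical} for
machines of existing sizes. The schedules have not been implemented. A
variant with a small constant, computable by each processor in
$O(\log p)$ steps, would be of interest for MPI libraries. One may
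also ask whether blocking send-receive operations can replace the two
independent ports.

For irregular allgather, the lower-order terms of
Theorem~\ref{thm:allgather} are necessary when one processor holds all
the data, but not when all sizes are equal. How do they depend on the
distribution in between? For allreduce, we do not know the correct
lower-order terms.

\section{Summary}

With divisible data and independent ports, round-optimal broadcast
schedules are not time-optimal under linear costs. Message sizes that
shrink towards the center of a tree, combined with a rotation of the
processors through the roles, remove the factor $\sqrt{\log p}$ from
the pipelining term. For $p\geq 3$ and $\beta m\geq\alpha$, the
resulting excess over $\alpha\ceiling{\log_2 p}+\beta m$ is the least
possible up to a constant factor. The same construction gives the
optimal leading terms for irregular allgather and for commutative
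allreduce, for all problem sizes.

\begin{thebibliography}{99}

\bibitem{BKS00}
A.~Bar-Noy, S.~Kipnis, and B.~Schieber.
Optimal multiple message broadcasting in telephone-like communication
systems. \emph{Discrete Applied Mathematics}, 100:1--15, 2000.

\bibitem{BDP01}
B.~Beauquier, O.~Delmas, and S.~P\'erennes.
Tight bounds for broadcasting in the linear cost model.
\emph{Journal of Interconnection Networks}, 2(2):175--188, 2001.

\bibitem{Chan07}
E.~Chan, M.~Heimlich, A.~Purkayastha, and R.~A. van~de Geijn.
Collective communication: theory, practice, and experience.
\emph{Concurrency and Computation: Practice and Experience},
19(13):1749--1783, 2007.

\bibitem{FPRX17}
G.~Fertin, J.~G. Peters, L.~Raabe, and C.~Xu.
Odd gossiping. \emph{Discrete Applied Mathematics}, 216:550--561, 2017.

\bibitem{HararySchwenk74}
F.~Harary and A.~J. Schwenk.
The communication problem on graphs and digraphs.
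\emph{Journal of the Franklin Institute}, 297:491--495, 1974.

\bibitem{Jia09}
B.~Jia. Process cooperation in multiple message broadcast.
\emph{Parallel Computing}, 35(12):572--580, 2009.

\bibitem{JohnssonHo89}
S.~L. Johnsson and C.-T. Ho.
Optimum broadcasting and personalized communication in hypercubes.
\emph{IEEE Transactions on Computers}, 38(9):1249--1268, 1989.

\bibitem{KwonChwa95}
O.-H. Kwon and K.-Y. Chwa.
Multiple message broadcasting in communication networks.
\emph{Networks}, 26:253--261, 1995.

\bibitem{LiestmanPeters88}
A.~L. Liestman and J.~G. Peters.
Broadcast networks of bounded degree.
\emph{SIAM Journal on Discrete Mathematics}, 1(4):531--540, 1988.

\bibitem{SST09}
P.~Sanders, J.~Speck, and J.~L. Tr\"aff.
Two-tree algorithms for full bandwidth broadcast, reduction and scan.
\emph{Parallel Computing}, 35(12):581--594, 2009.

\bibitem{Traff17}
J.~L. Tr\"aff.
Practical, linear-time, fully distributed algorithms for irregular
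gather and scatter. arXiv:1702.05967, 2017.

\bibitem{Traff21}
J.~L. Tr\"aff.
A doubly-pipelined, dual-root reduction-to-all algorithm and
implementation. arXiv:2109.12626, 2021.

\bibitem{Traff22}
J.~L. Tr\"aff.
(Poly)logarithmic time construction of round-optimal $n$-block
broadcast schedules for broadcast and irregular allgather in MPI.
arXiv:2205.10072, 2022.

\bibitem{Traff24}
J.~L. Tr\"aff.
Optimal broadcast schedules in logarithmic time with applications to
broadcast, all-broadcast, reduction and all-reduction.
arXiv:2407.18004, 2024.

\bibitem{Traff24b}
J.~L. Tr\"aff.
Optimal, non-pipelined reduce-scatter and allreduce algorithms.
arXiv:2410.14234, 2024.

\bibitem{TraffRipke08}
J.~L. Tr\"aff and A.~Ripke.
Optimal broadcast for fully connected processor-node networks.
\emph{Journal of Parallel and Distributed Computing},
68(7):887--901, 2008.

\bibitem{Yang26}
R.~Yang. A theory of collective communications. arXiv:2612.45381.

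\end{thebibliography}

\end{document}
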